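# Gradient Clipping Can Prevent Saddle Avoidance in Distributed Optimization: An Exact Stepsize Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Clipping has recently been proposed as a way to speed up the escape of gradient tracking from saddle points. We ask whether it can also prevent that escape, and show that it can. Consider $L$-smooth local objectives and a fixed, symmetric, positive semidefinite mixing matrix with spectral gap $\delta<1/4$. Without clipping, perturbed gradient tracking avoids strict saddle points at every stepsize $\alpha$. With clipping, it avoids them whenever $\alpha L\le\delta$. On every vertex-transitive network this bound is exact. For each $\alpha L>\delta$ we construct a nondegenerate saddle point, of any prescribed index, that traps all agents within a distance proportional to the clipping threshold. Under persistent small noise, clipping raises the escape time from logarithmic to exponential in the inverse noise amplitude. Under summable noise, the agents stay forever with high probability, and their components along the directions of negative curvature tend to zero. We also prove convergence for all $\alpha L<\delta$, a range that is sharp even without clipping.

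## 1 Introduction

In distributed optimization, $N$ agents exchange messages with their neighbors in order to solve

$$\min_{x\in\mathbb R^d}F(x)=\frac1N\sum_{i=1}^Nf_i(x),\tag{1}$$

where only agent $i$ knows $f_i$. Gradient tracking gives each agent a running estimate of $\nabla F$, called its tracker, and moves the agent against that estimate. When $F$ is nonconvex, the method must also keep away from saddle points.

Anonymous (n.d.) proposed clipping the trackers at a threshold $c_0$ and reported faster escape from saddle points. Clipping never lengthens a step, but it does permit larger stepsizes. The experiments in that work use this freedom. On CIFAR-10, for example, the clipped method runs at $\alpha=0.05$, while the unclipped method is reported to converge only up to $0.02$. The analysis there covers only small stepsizes.

This raises a question. *Up to what stepsize does clipped gradient tracking avoid saddle points at all?*

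One might expect no limit. On a quadratic saddle, centralized clipped gradient descent enlarges the unstable coordinate at every step, whatever the stepsize. We show below that unclipped gradient tracking also leaves a saddle at every stepsize. The combination behaves differently. The network can start to oscillate along a direction of positive curvature. The oscillation switches clipping on and off, and this rhythm can stabilize the directions of negative curvature.

### 1.1 Our Contributions

- We show that clipping can create a trap at a nondegenerate saddle point (Theorem 4.3). The network is fixed and undirected, the gradients are exact, and the trackers have their standard initialization. One instance works for all sufficiently small $c_0$.
- We determine exactly when this can happen. There is no trap on any of our networks if $\alpha L\le\delta$ (Theorem 4.2). There is one on every vertex-transitive network as soon as $\alpha L>\delta$. On a large ring, this is a stepsize of order $1/(LN^2)$.
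- We prove convergence for all $\alpha L<\delta$ and all clipping thresholds (Theorem 4.1). On our networks, the condition in Anonymous (n.d.) requires $\alpha L=\mathcal O(\delta^2)$. Without clipping the order $\delta$ was known, but to our knowledge the exact constant is new.

### 1.2 Related Work

**Distributed Optimization.** Gradient tracking was developed by Di Lorenzo & Scutari (2016), Nedić et al. (2017) and others. For positive semidefinite mixing, the nonconvex analyses of Koloskova et al. (2021) and Alghunaim & Yuan (2022) allow stepsizes of order $\delta/L$, up to constant or logarithmic factors. Tian et al. (2026) find exact worst-case rates for strongly convex local objectives. Our energy function combines a Lagrangian potential, as in Hong et al. (2017), with multipliers of Popov and Zames–Falb type (see Lessard et al., 2016).

**Saddle-Point Avoidance.** Almost sure avoidance goes back to Pemantle (1990) and Lee et al. (2016). Daneshmand et al. (2020) prove it for unclipped gradient tracking with small stepsizes. Our local argument uses standard invariant cones and the coupling idea of Jin et al. (2021). For nonsmooth objectives, Li (2026) shows that a cycle of the rescaled subgradient iteration can cause attraction to a nonminimizer. Our objectives are smooth, and quadratic near the saddle.

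**Gradient Normalization and Clipping.** In the centralized setting, normalization and smooth forms of clipping are known to be compatible with saddle avoidance (Levy, 2016; Murray et al., 2019; Bodard & Patrinos, 2025). Bo & Wang (2026) and Mei & Zhang (2026) give first-order guarantees for clipped gradient tracking under weaker smoothness assumptions. Itin (2026) studies the oscillations that clipping-like maps produce beyond the stability limit, and notes that they rescale the step in all other directions. Stabilization by an imposed vibration is classical (Kapitza, 1951; Bellman et al., 1986). In our construction the algorithm generates the vibration itself.

## 2 Problem Formulation and Preliminaries

### 2.1 Notations

Norms are Euclidean or Frobenius, and linear maps carry the operator norm. For a stacked variable $x=(x_1,\dots,x_N)$, a bar denotes the average over agents, and $x_\perp=(x_i-\bar x)_i$. A matrix $W\in\mathbb R^{N\times N}$ acts by $(Wx)_i=\sum_jW_{ij}x_j$. We put $f(x)=\sum_if_i(x_i)$. A superscript $+$ marks the value after one iteration, and $\Delta$ marks the increment. The letters $c,C$ denote positive constants that may change from line to line.

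### 2.2 Distributed Optimization

**Assumption 2.1.** *$W$ is symmetric, doubly stochastic and positive semidefinite. Its second largest eigenvalue is $1-\delta$, with $0<\delta<1/4$.*

Any connected undirected network satisfies this assumption if its weights are sufficiently lazy. We write $\mathcal L=I-W$. We call $W$ *vertex-transitive* if the permutations of the agents that preserve $W$ act transitively. Rings, tori, hypercubes and complete graphs with uniform edge weights are examples.

**Assumption 2.2.** *Each $f_i$ is $C^2$ and has an $L$-Lipschitz gradient. Moreover, $\inf F>-\infty$.*

### 2.3 Saddle Points

**Definition 2.3.** *A point $x^\star$ is a **strict saddle point** if $\nabla F(x^\star)=0$ and $\nabla^2F(x^\star)$ has a negative eigenvalue. Its **index** is the number of negative eigenvalues. It is **nondegenerate** if $\nabla^2F(x^\star)$ is invertible.*

## 3 The Algorithm

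We study the algorithm of Anonymous (n.d.) with both mixing matrices equal to $W$.

> **Algorithm 1: Clipped Gradient Tracking**
>
> **Parameters:** stepsize $\alpha>0$, threshold $c_0\in(0,\infty]$, and noise amplitudes $\theta_k=\theta\omega_k$ with a deterministic profile $\omega_k\in[0,1]$.
>
> **Initialization:** any $x^0$, and $y^0=\nabla f(x^0)$.
>
> **For** $k=0,1,\dots$, put $p_i^k=\min\{1,c_0/\|y_i^k\|\}\,y_i^k$ and
> $$x^{k+1}=Wx^k-\alpha p^k+\theta_k\xi^k,\qquad y^{k+1}=Wy^k+\nabla f(x^{k+1})-\nabla f(x^k).\tag{2}$$

The vectors $\xi_i^k$ are independent centered Gaussians with covariance $I/d$. The original periodic schedule takes $\omega_k=1$ at the positive multiples of a fixed period and $\omega_k=0$ elsewhere. The value $c_0=\infty$ removes clipping.

We call the noise *fading* if $\sum_k\theta_k<\infty$ and $\theta_k>0$ infinitely often.

**Definition 3.1.** *Fix $W$, the objectives and $\alpha$. Algorithm 1 **avoids** $x^\star$ if there is $r>0$ such that*

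$$\mathbb P\Big(\limsup_{k\to\infty}\max_i\|x_i^k-x^\star\|<r\Big)=0\tag{3}$$

*for every threshold $c_0$, every $x^0$ and every fading noise.*

The radius must not depend on $c_0$, because Anonymous (n.d.) takes $c_0$ of the order of the target accuracy. An iterate that moves only $\mathcal O(c_0)$ is then still at an approximate saddle point.

## 4 Theoretical Analysis

Assumption 2.1 holds throughout. Proofs are in the appendices.

### 4.1 Consensual Convergence to First-order Stationarity

**Theorem 4.1 (Convergence).** *Let Assumption 2.2 hold, let $\alpha L<\delta$, and let $c_0\in(0,\infty]$. If $\sum_k\theta_k<\infty$, then $y^k$, $x_\perp^k$ and $\nabla F(\bar x^k)$ tend to zero almost surely. If $\theta=0$ and all agents start at $x_0$, then*

$$\sum_{k\ge0}\min\big\{\|\nabla F(\bar x^k)\|^2,\;c_0\|\nabla F(\bar x^k)\|\big\}\le\frac{6}{\alpha(1-\alpha L/\delta)}\Big(F(x_0)-\inf F+\frac1{\delta LN}\sum_i\|\nabla f_i(x_0)\|^2\Big).$$

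### 4.2 Saddle Avoidance and Its Exact Threshold

**Theorem 4.2 (Avoiding Saddle Points).** *Let Assumption 2.2 hold, and let $x^\star$ be a strict saddle point.*

1. *If $\alpha L\le\delta$, Algorithm 1 avoids $x^\star$.*
2. *Without clipping, every $\alpha>0$ admits an $r>0$ such that (3) holds for every $x^0$ and every fading noise.*

Our main result is that the second statement fails with clipping as soon as the first no longer applies.

**Theorem 4.3 (Clipping Creates a Trap).** *Let $W$ be vertex-transitive, let $\alpha L>\delta$, and let $m\ge1$. There are a dimension $d$, constants $c,C>0$, and compactly supported $C^\infty$ objectives satisfying Assumption 2.2, such that $0$ is a nondegenerate saddle point of index $m$ and the following holds.*

*Start all agents at $0$, and fix a profile $\omega$ that is not identically zero.*

1. *For every $0<c_0\le c$ and every $T\le\infty$,*
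$$\mathbb P\Big(\sup_{k\le T}\max_i\|x_i^k\|\le Cc_0\Big)\ge1-o(1)-C\sum_{k<T,\ \theta_k>0}e^{-c\,c_0^2/\theta_k^2}.\tag{4}$$
*The term $o(1)$ tends to zero as $\theta/c_0\to0$, uniformly in $T$ and $c_0$.*
2. *If also $\sum_k\omega_k<\infty$, then with probability $1-o(1)$ the agents stay in this ball forever, and their projections onto the negative eigenspace of $\nabla^2F(0)$ tend to zero. On this event, $\liminf_kF(\bar x^k)\ge F(0)$.*
3. *Without clipping, some agent leaves the unit ball within $C\log(1/\theta)$ iterations, with probability tending to one as $\theta\to0$.*

Under the periodic schedule, clipping therefore raises the escape time from $\mathcal O(\log(1/\theta))$ to $\exp(\Omega(c_0^2/\theta^2))$. The profile $\omega=(1,0,0,\dots)$ shows that the noiseless method is trapped from a small random initialization. Taking $\omega_k=2^{-k}$ and $c_0<r/C$ gives the following characterization.

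**Corollary 4.4 (Exact Threshold).** *On a vertex-transitive network, Algorithm 1 avoids all strict saddle points of all problems satisfying Assumption 2.2 if and only if $\alpha L\le\delta$.*

**Remark 4.5.** The constant in Theorem 4.1 is also sharp without clipping. For $\alpha L>\delta$, the first row of our quadratic construction alone has a strongly convex $F$, and unclipped gradient tracking diverges on it from almost every $x^0$ (Appendix D.5).

**Table 1:** Nonconvex guarantees specialized to Assumption 2.1. The earlier works also cover directed networks or stochastic gradients.

| Reference | Clipping | Range of $\alpha L$ | Statement |
|---|---|---|---|
| Daneshmand et al. (2020) | No | sufficiently small | saddle avoidance |
| Alghunaim & Yuan (2022) | No | $\mathcal O(\delta)$ | first-order convergence |
| Anonymous (n.d.) | Yes | $\mathcal O(\delta^2)$ | first-order convergence |
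| Theorem 4.1 | Either | $<\delta$ | first-order convergence |
| Theorem 4.2 | No | all | saddle avoidance |
| Theorem 4.2 | Yes | $\le\delta$ | saddle avoidance |
| Theorem 4.3 | Yes | $>\delta$ | traps on vertex-transitive networks |

## 5 An Illustrative Example

We describe the smallest instance informally. Take two agents, $d=3$, $W_{12}=\delta/2$, and, near the origin,

$$\alpha\nabla^2f_{1,2}=\pm(\delta I+\varepsilon B)+\frac{2\varepsilon^2}{\delta}K,$$

where $0<\varepsilon\ll b\ll1$ and

$$B=\begin{pmatrix}2b&0&0\\0&-b&2\\0&2&0\end{pmatrix},\qquad K=\begin{pmatrix}1&0&0\\0&8&0\\0&0&-b^2/8\end{pmatrix}.\tag{5}$$

The Hessian of $F$ is a positive multiple of $K$, so the origin is a saddle point.

At $\varepsilon=0$, the disagreement between the agents sustains motion at constant velocity, so the network has inertia. For small $\varepsilon$, a rescaled average position $a$ approximately obeys

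$$\ddot a=B\dot a-Ka-\nu(t)\dot a,\qquad t=\varepsilon k.$$

Here $\nu\ge0$ is a brake applied by clipping when $\|\dot a\|$ reaches $1$.

We call the first coordinate the *clock*. It oscillates with frequency close to $1$ and grows at rate $b$, until it triggers the brake twice per period. We call the other two coordinates *driven*. They contain the escape mode, which grows at rate about $b/2$, and an oscillation of frequency close to $2$.

That oscillation resonates with the brake and feeds back on the escape mode. After averaging and dividing by $b$, the driven dynamics has characteristic polynomial

$$(\lambda+\tfrac12)^3(\lambda+\tfrac32).$$

Clipping has thus turned growth at rate $b/2$ into decay at the same rate.

## 6 Conclusions

Clipping the trackers preserves saddle avoidance up to the stepsize $\delta/L$. On vertex-transitive networks it can destroy avoidance at every larger stepsize. Our instances are specially designed, have weak negative curvature, and come with constants that we have not computed. We do not claim that traps occurred in the experiments of Anonymous (n.d.), and our stepsizes lie outside the range of its theorems. The exact threshold for general undirected networks, and for directed networks, remains open.

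## References

S. A. Alghunaim and K. Yuan. A unified and refined convergence analysis for non-convex decentralized learning. *IEEE Trans. Signal Processing*, 2022.

Anonymous. Gradient clipping accelerates saddle avoidance in distributed optimization. Manuscript under double-blind review, n.d.

R. Bellman, J. Bentsman, and S. M. Meerkov. Vibrational control of nonlinear systems: Vibrational stabilizability. *IEEE Trans. Automatic Control*, 1986.

Y. Bo and Y. Wang. Provably convergent decentralized optimization over directed graphs under generalized smoothness. arXiv:2601.03566, 2026.

A. Bodard and P. Patrinos. Escaping saddle points without Lipschitz smoothness: The power of nonlinear preconditioning. *NeurIPS*, 2025.

A. Daneshmand, G. Scutari, and V. Kungurtsev. Second-order guarantees of distributed gradient algorithms. *SIAM J. Optimization*, 2020.

P. Di Lorenzo and G. Scutari. NEXT: In-network nonconvex optimization. *IEEE Trans. Signal and Information Processing over Networks*, 2016.

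M. Hong, D. Hajinezhad, and M.-M. Zhao. Prox-PDA: The proximal primal-dual algorithm for fast distributed nonconvex optimization and learning over networks. *ICML*, 2017.

A. Itin. Physics-inspired optimizers beyond the edge of stability: Period-two orbits and delayed instability. arXiv:2610.27321, 2026.

C. Jin, P. Netrapalli, R. Ge, S. M. Kakade, and M. I. Jordan. On nonconvex optimization for machine learning: Gradients, stochasticity, and saddle points. *J. ACM*, 2021.

P. L. Kapitza. Dynamic stability of a pendulum when its point of suspension vibrates. *Zh. Eksp. Teor. Fiz.*, 1951.

A. Koloskova, T. Lin, and S. U. Stich. An improved analysis of gradient tracking for decentralized machine learning. *NeurIPS*, 2021.

J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht. Gradient descent only converges to minimizers. *COLT*, 2016.

L. Lessard, B. Recht, and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optimization*, 2016.

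K. Y. Levy. The power of normalization: Faster evasion of saddle points. arXiv:1611.04831, 2016.

J. Li. Nonminimizing attraction of stochastic subgradient methods on semialgebraic functions. arXiv:2610.11298, 2026.

L. Mei and J. Zhang. Clipped stochastic gradient tracking for locally smooth functions. arXiv:2605.17027, 2026.

R. Murray, B. Swenson, and S. Kar. Revisiting normalized gradient descent: Fast evasion of saddle points. *IEEE Trans. Automatic Control*, 2019.

A. Nedić, A. Olshevsky, and W. Shi. Achieving geometric convergence for distributed optimization over time-varying graphs. *SIAM J. Optimization*, 2017.

A. B. Taylor, J. M. Hendrickx, and F. Glineur. Exact worst-case performance of first-order methods for composite convex optimization. *SIAM J. Optimization*, 2017.

Q. Tian, L. Chai, and J. Xu. Exact worst-case convergence rates of distributed gradient tracking methods. arXiv:2607.23601, 2026.

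## A Preliminary Results

Write $g=\nabla f(x)$ and $q=g-y$. By (2), $q^+=q+\mathcal Ly$, so $\bar q=0$ at all times. A *state* is any pair $(x,y)$ with $\bar q=0$.

In Lemma A.1, $p_i$ may be the projection of $y_i$ onto any closed convex set $D_i\ni0$. Then $\langle y,p\rangle\ge\|p\|^2$, and $p$ is a $1$-Lipschitz function of $y$. It is the gradient of

$$\Phi(y)=\tfrac12\sum_i\big(\|y_i\|^2-\operatorname{dist}(y_i,D_i)^2\big)\in\big[0,\tfrac12\|y\|^2\big].$$

Put $M=I-\mathcal L/2$, $\varrho=\alpha L/\delta$, $\kappa=1/\delta-1/4$ and $u=-\mathcal Lx-\alpha p$. Define

$$\mathcal A=f(x)-\langle q,x\rangle-\tfrac12\langle y,\mathcal Lx\rangle,\qquad \mathcal B=\frac L\delta\langle x,M\mathcal Lx\rangle+\frac1{\delta L}\langle y,M\mathcal Ly\rangle,$$

$$\mathcal E=\mathcal A+\mathcal B+\frac\alpha2\Phi(y)+\frac{\kappa L}\delta\langle u,\mathcal Lu\rangle.$$

**Lemma A.1 (Energy Inequality).** *Let Assumption 2.2 hold and $\varrho\le1$. Every state satisfies*

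$$\mathcal E\ge NF(\bar x)+\frac L{24}\|x_\perp\|^2+\frac1{8L}\|y_\perp\|^2,\tag{6}$$

*and every noiseless step satisfies*

$$\Delta\mathcal E\le-\alpha\big(\langle y,p\rangle-\varrho\|p\|^2\big)-\frac{1-4\delta}{4\delta L}\|\Delta y\|^2.\tag{7}$$

*Proof.* Since $\bar q=0$, smoothness gives

$$\mathcal A=f(x)-\langle g,x_\perp\rangle+\langle y_\perp,Mx_\perp\rangle\ge NF(\bar x)-\tfrac L2\|x_\perp\|^2-\|x_\perp\|\|y_\perp\|.$$

On variables with zero average, $M\mathcal L\succeq\delta(1-\delta/2)I\succeq\frac78\delta I$. Also $\|x_\perp\|\|y_\perp\|\le\frac L3\|x_\perp\|^2+\frac3{4L}\|y_\perp\|^2$. These bounds prove (6).

For (7), note that $\Delta x=u$. Put $v=\Delta y$, and let a hat denote the average of the values before and after the step. The recursion reads

$$-\alpha p=Mu+\mathcal L\hat x,\qquad \Delta g=Mv+\mathcal L\hat y.$$

Taking squared norms yields

$$\Delta\mathcal B=\frac L\delta\big(\alpha^2\|p\|^2-\|Mu\|^2-\|\mathcal L\hat x\|^2\big)+\frac1{\delta L}\big(\|\Delta g\|^2-\|Mv\|^2-\|\mathcal L\hat y\|^2\big).$$

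We use the interpolation inequality for $L$-smooth functions (Taylor et al., 2017):

$$\Delta f\le\langle\hat g,u\rangle+\frac1{4L}\big(L^2\|u\|^2-\|\Delta g\|^2\big).$$

The expression in parentheses is nonnegative, so its coefficient may be increased to $1/(\delta L)$. The product rule $\Delta\langle q,x\rangle=\langle\hat q,u\rangle+\langle\mathcal Ly,\hat x\rangle$ and its analogue for $\langle y,\mathcal Lx\rangle$ then give

$$\Delta\mathcal A\le-\alpha\langle\hat y,p\rangle-2\langle\hat y,\mathcal L\hat x\rangle+\frac L\delta\|u\|^2-\frac1{\delta L}\|\Delta g\|^2.$$

Since $\|\hat y_\perp\|\le\|\mathcal L\hat y\|/\delta$, the second term is at most $\frac L\delta\|\mathcal L\hat x\|^2+\frac1{\delta L}\|\mathcal L\hat y\|^2$. We also have

$$\Delta\Phi\le\langle p,v\rangle+\tfrac12\|v\|^2,\qquad \|u\|^2-\|Mu\|^2=\langle u,\mathcal Lu\rangle-\tfrac14\|\mathcal Lu\|^2\le\kappa\|\mathcal Lu\|^2.$$

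Adding these relations, we obtain

$$\Delta\big(\mathcal A+\mathcal B+\tfrac\alpha2\Phi\big)\le-\alpha\langle y,p\rangle+\alpha\varrho\|p\|^2+\frac\alpha4\|v\|^2+\frac{\kappa L}\delta\|\mathcal Lu\|^2-\frac{\|Mv\|^2}{\delta L}.$$

Next, $\Delta u+\mathcal Lu=-\alpha\Delta p$ and $W\succeq0$, so

$$\Delta\langle u,\mathcal Lu\rangle+\|\mathcal Lu\|^2=\alpha^2\|\Delta p\|^2-\langle\Delta u,W\Delta u\rangle\le\alpha^2\|v\|^2.$$

Finally, $\frac\alpha4+\frac{\kappa L\alpha^2}\delta\le\frac\alpha\delta\le\frac1L$ and $\|Mv\|^2\ge\frac14\|v\|^2$. This proves (7). □

**Lemma A.2.** *Let Assumption 2.2 hold, $\varrho\le1$ and $\sum_k\theta_k<\infty$. Almost surely, $\sum_k(\langle y^k,p^k\rangle-\varrho\|p^k\|^2)<\infty$ and $y^{k+1}-y^k\to0$.*

*Proof.* A noisy step is a noiseless step followed by a jump of $x$, with $q$ fixed. The jump has length $t_k=\theta_k\|\xi^k\|$, and $\sum_kt_k<\infty$ almost surely.

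The jump changes $y$ and $u$ by $\mathcal O(t_k)$. The gradient in $x$ of $f(x)-\langle q,x\rangle$ is $y$. Hence the jump raises $\mathcal E$ by at most $C(\|x_\perp\|+\|y\|)t_k+Ct_k^2$.

Put $E=\mathcal E-N\inf F$. We have $\|\bar y\|\le\|\nabla F(\bar x)\|+L\|x_\perp\|$ and $\|\nabla F\|^2\le2L(F-\inf F)$. Thus (6) gives $\|x_\perp\|+\|y\|\le C\sqrt E$, and each jump raises $\sqrt E$ by at most $Ct_k$. So $E$ is bounded, and its total increase over all jumps is finite. Summing (7) and using $t_k\to0$ proves both claims. □

## B Proof for Consensual Convergence

Let $\varrho<1$. By Lemma A.2, the sum over $k$ of

$$\langle y^k,p^k\rangle=\sum_i\min\{\|y_i^k\|^2,c_0\|y_i^k\|\}$$

is finite, so $y^k\to0$. Then $x_\perp^{k+1}=Wx_\perp^k+o(1)$ gives $x_\perp^k\to0$. Since $\|\nabla F(\bar x)-\bar y\|^2\le L^2\|x_\perp\|^2/N$, also $\nabla F(\bar x^k)\to0$.

Now let $\theta=0$ and $x_\perp^0=0$. Since $M\mathcal L\preceq I/2$,

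$$\mathcal E^0-NF(x_0)\le\Big(\frac1{2\delta L}+\frac\alpha4+\kappa\alpha\Big)\|g^0\|^2\le\frac{\|g^0\|^2}{\delta L}.$$

By (6) and (7),

$$\Sigma:=\frac1N\sum_k\langle y^k,p^k\rangle\le\frac{\mathcal E^0/N-\inf F}{\alpha(1-\varrho)}.$$

Young's convolution inequality gives $\sum_k\|x_\perp^k\|^2\le(\alpha/\delta)^2\sum_k\|p^k\|^2$. Therefore $\sum_k\|\nabla F(\bar x^k)-\bar y^k\|^2\le\Sigma$.

Let $\varphi$ be the Huber function, which is one summand of $\Phi$. It is convex and $1$-smooth, and it lies between one half of $\min\{\|\cdot\|^2,c_0\|\cdot\|\}$ and that quantity. Using $\|\nabla\varphi\|^2\le2\varphi$, we get

$$\varphi(\nabla F(\bar x))\le2\varphi(\bar y)+\|\nabla F(\bar x)-\bar y\|^2.$$

By Jensen's inequality, the sum over $k$ is at most $3\Sigma$. The sum in Theorem 4.1 is therefore at most $6\Sigma$. □

## C Proof for Saddle Avoidance

In the variables $(x,q)$ with $\bar q=0$, the noiseless unclipped map is

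$$\mathcal T(x,q)=\big(Wx-\alpha\nabla f(x)+\alpha q,\;Wq+\mathcal L\nabla f(x)\big).\tag{8}$$

It fixes the point with $x_i=x^\star$ and $q_i=\nabla f_i(x^\star)$. Let $\Lambda$ be its derivative there, and let $H=\operatorname{diag}(\nabla^2f_i(x^\star))$.

**Lemma C.1.** *For every $\alpha>0$, this fixed point has a neighborhood $U$, independent of $c_0$, with the following property. Under fading noise, the probability that eventually the state stays in $U$ and no tracker is clipped is zero.*

*Proof.* Consider the symmetric matrix $(\mu I-W)^2+\alpha(\mu-1)H$. It is positive definite for large $\mu$. For $\mu$ slightly above $1$, its quadratic form is negative on a consensual direction of negative curvature. It therefore has a kernel vector $\beta\ne0$ for some $\mu>1$. Put $\ell_x=(\mu I-W)\beta\ne0$. Substitution shows that

$$\ell(x,q)=\langle\ell_x,x\rangle+\alpha\langle\beta,q\rangle\quad\text{satisfies}\quad\ell\circ\Lambda=\mu\ell.$$

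Choose $1<\mu_1<\mu_2<\mu$ so that $\Lambda$ has no eigenvalue with modulus in $[\mu_1,\mu_2]$. Split the space into the corresponding invariant subspaces $E_s\oplus E_u$. Give them norms in which $\Lambda$ stretches $E_s$ by at most $\mu_1$ and $E_u$ by at least $\mu_2$, and use the maximum of the two norms.

The functional $\ell$ vanishes on $E_s$ but not at $(\ell_x,0)$. After rescaling the norm on $E_s$, the vector $(\ell_x,0)$ thus lies in the cone where the $E_u$ component is at least as large as the $E_s$ component.

Let $U$ be a ball on which $\mathcal T-\Lambda$ is $\frac{\mu_2-\mu_1}2$-Lipschitz. Take two unclipped trajectories in $U$ with the same noise. If their difference starts in the cone, it stays there and grows by a factor of at least $\frac{\mu_1+\mu_2}2>1$ per step. Two distinct such trajectories cannot both stay in $U$.

Fix $j$ with $\theta_j>0$, and condition on all noise except the component of $\xi^j$ along $\ell_x$. At most one value of that component keeps the unclipped continuation in $U$ from time $j+1$ onward. This event has probability zero. A union over the infinitely many such $j$ finishes the proof. □

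*Proof of Theorem 4.2.* The recursion for $q$ in (8) holds with or without clipping, and $W$ contracts variables with zero average. So, on the event in (3), $q^k$ is eventually within $Cr$ of its fixed value, with $C$ independent of $c_0$. For small $r$ the state is then eventually in $U$. Lemma C.1 proves part 2.

For part 1, it remains to show that $y^k\to0$ almost surely on the event that $x^k$ is bounded. Lemma A.2 gives $\Delta y^k\to0$, and hence $\Delta x^{k+1}=W\Delta x^k+o(1)$. It follows that $\Delta x_\perp^k\to0$ and $\Delta\bar x^{k+1}-\Delta\bar x^k\to0$.

For every fixed $j$, we thus have $\bar x^{k+j}-\bar x^k=j\Delta\bar x^k+o(1)$. Boundedness forces $\Delta\bar x^k\to0$. Consequently $\bar p^k\to0$ and $\mathcal Ly^k=\Delta g^k-\Delta y^k\to0$. The clipped value of $\bar y^k$ equals $\bar p^k+o(1)$, so $y^k\to0$. □

## D Proof for Trapping at a Saddle Point

The proof of Theorem 4.3 has five steps.

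- **Construction.** We define the instance and its coordinates (D.1).
- **Reduction.** We show that a slow system governs the iteration (D.2).
- **Resonance.** We build Lyapunov functions for that system (D.3).
- **Invariance.** We use them to obtain a trap for the exact iteration (D.4).
- **Entry.** We show that a trajectory started at the saddle enters the trap (D.5).

The small parameters are chosen in the order $\eta$, $b$, $\varepsilon$. Outside Section D.3, constants may depend on $W,m,\eta,b$. They do not depend on time or on the noise. Until the last part of Section D.5, they do not depend on $\varepsilon$ either.

### D.1 The Instance

Let $r_0$ be the multiplicity of the eigenvalue $1-\delta$ of $W$. By transitivity, the orthogonal projector onto its eigenspace has constant diagonal. Rescaling the rows of an orthonormal eigenbasis therefore gives unit vectors $\phi_i\in\mathbb R^{r_0}$ with

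$$\mathcal L\phi=\delta\phi,\qquad\bar\phi=0,\qquad\overline{\phi_i\phi_i^\top}=I/r_0.$$

We define a dimension $s$, a unit vector $e\in\mathbb R^s$, vectors $\psi_i=e-\phi_i$ and symmetric matrices $G_i$ as follows.

- If $r_0=1$, take $s=1$, $e=1$, $G_i=\delta\phi_i$ and $\Psi=2$.
- If $r_0\ge2$, take $s=r_0+1$, $e\perp\mathbb R^{r_0}$, $G_i=\delta(I-\psi_i\psi_i^\top)$ and $\Psi=\sqrt2$.

In both cases, $\|\psi_i\|\in\{0,\Psi\}$, the value $\Psi$ is attained, and

$$\|G_i\|=\delta,\qquad G_ie=\delta\phi_i,\qquad G_i\phi_i=\delta e,\qquad\bar G=\delta(1-1/r_0)(I-ee^\top).$$

Put $n=2m+1$. Extend $B$ and $K$ in (5) to block diagonal $n\times n$ matrices, each with $m$ copies of its lower $2\times2$ block. Identify $\mathbb R^d$ with $\mathbb R^{n\times s}$. The first row is the clock, and the other rows are driven. Define the symmetric operators

$$H_ix=\Big(I+\frac\varepsilon\delta B\Big)xG_i+\frac{2\varepsilon^2}\delta Kx.$$

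Their average acts as $2\varepsilon^2K/\delta$ on $\mathbb R^ne^\top$. For small $\varepsilon$, it is positive definite on the orthogonal complement. It is therefore invertible with index $m$, and its negative eigenspace lies in the driven rows. Also $\|H_i\|\le\delta+\mathcal O(\varepsilon)<\alpha L$.

Take a smooth $\Gamma:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Set

$$f_i(x)=\frac1{2\alpha}\,\Gamma\Big(\frac{\log\|x\|}R\Big)\langle x,H_ix\rangle.$$

The Hessian of $f_i$ is $\Gamma H_i/\alpha+\mathcal O(1/R)$. Hence Assumption 2.2 holds for large $R$.

The trap will lie in the unit ball, so we may analyze the pure quadratics. Measure $x$ in units of $\alpha c_0/\Psi$ and $y$ in units of $c_0/\Psi$. From now on, the stepsize is $1$, the threshold is $\Psi$, and the gradients are $H_ix_i$. The noise amplitudes are $\vartheta\omega_k$, where $\vartheta=\Psi\theta/(\alpha c_0)$.

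**Coordinates.** Define

$$a=-\varepsilon\bar xe\in\mathbb R^n,\qquad\tilde x_i=x_i-\bar xee^\top,\qquad\zeta=(\tilde x,y_\perp).$$

The pair $(a,\zeta)$ determines the state, because

$$\bar y=\overline{H_ix_i}=\overline{H_i\tilde x_i}-\frac{2\varepsilon}\delta Kae^\top.\tag{9}$$

With $u=-\mathcal L\tilde x-p$, a noiseless step is

$$a^+=a+\varepsilon\bar pe,\qquad\tilde x_i^+=\tilde x_i+u_i-\bar uee^\top,\qquad y_\perp^+=Wy_\perp+\big((H_iu_i)_i\big)_\perp.\tag{10}$$

At $\varepsilon=0$, equations (9) and (10) define a Lipschitz map $\mathcal T_0$ of $\zeta$ alone. Let $\Lambda_0$ be the linear map obtained from it by removing clipping. Since clipping is Lipschitz,

$$\zeta^+=\mathcal T_0(\zeta)+\mathcal O\big(\varepsilon\|(a,\zeta)\|\big).\tag{11}$$

Define the *velocity* $w=w(\zeta)\in\mathbb R^n$ by

$$\tau=\delta\,\overline{x_i\phi_i},\qquad w=\tfrac12\big(\tau-\overline{y_i\phi_i}\big).$$

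For $w\in\mathbb R^n$, let $\iota(w)$ be the value of $\zeta$ with $\tilde x_i=w\phi_i^\top/\delta$ and $y_{\perp,i}=-w\phi_i^\top$. Its velocity is $w$. Put

$$\sigma=(a,w),\qquad\chi=\zeta-\iota(w(\zeta)).$$

These are the slow and fast parts of the state. By (9),

$$y_i=w\psi_i^\top+\mathcal O(\|\chi\|+\varepsilon\|\sigma\|),\qquad\tau=w+\mathcal O(\|\chi\|).\tag{12}$$

The identities for $\phi_i$ and $G_i$ give

$$\begin{aligned}
\Delta\tau&=-\delta\tau-\delta\,\overline{p_i\phi_i},\\
\Delta\overline{y_i\phi_i}&=-\delta\,\overline{y_i\phi_i}-(\delta I+\varepsilon B)\bar pe+\mathcal O(\varepsilon^2\|u\|),\\
\delta\tau&=\delta\bar ye-\varepsilon B\tau+2\varepsilon Ka.
\end{aligned}$$

Combining them, we find

$$\Delta w=\frac\varepsilon2B(\tau+\bar pe)-\varepsilon Ka-\frac\delta2\,\overline{(y_i-p_i)\psi_i}+\mathcal O(\varepsilon^2\|u\|).\tag{13}$$

### D.2 Reduction to a Slow System

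Let $\mathcal C=\{\iota(w):\|w\|\le1\}$.

**Lemma D.1 (The Critical System).**

1. *$\Lambda_0$ fixes every $\iota(w)$ and preserves velocity. Its restriction to the subspace of zero velocity has spectral radius less than $1$.*
2. *For every $t>0$ there is $t'>0$ with the following property. If $\operatorname{dist}(\zeta^0,\mathcal C)\le t'$ and $\|\zeta^{k+1}-\mathcal T_0(\zeta^k)\|\le t'$ for $k<T$, then $\operatorname{dist}(\zeta^k,\mathcal C)\le t$ for $k\le T$.*

*Proof.* At $\varepsilon=0$, Lemma A.1 applies with $L=\delta$ and $\varrho=1$. Here

$$\mathcal A=NF(\bar x)-\tfrac12\sum_i\langle x_{\perp,i},x_{\perp,i}G_i\rangle+\langle y_\perp,Mx_\perp\rangle.$$

So $\mathcal E$ depends only on $\zeta$. By (6) and the formula for $\bar G$,

$$c\|\zeta\|^2\le\mathcal E\le C\|\zeta\|^2,\tag{14}$$

with constants independent of the sets $D_i$.

*Part 1.* Take $D_i=\mathbb R^d$. By (7) and (14), the powers of $\Lambda_0$ are bounded, and $\Delta y\to0$ along every orbit. An eigenvector with eigenvalue $\mu\ne1$ of modulus one must therefore have $y=0$. Then (10) makes $\mu$ an eigenvalue of $W$, which is impossible.

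At a fixed point, (10) gives $u_i=-we^\top$ for some $w$. The tracker equation then gives $y_{\perp,i}=-w\phi_i^\top$. From $u=-\mathcal Lx-y$ we get $x_{\perp,i}=w\phi_i^\top/\delta$ and $\bar y=we^\top$. Equation (9) now gives $\bar x\bar G=0$, so $\zeta=\iota(w)$. The same equations show that every $\iota(w)$ is fixed. By (13), $\Lambda_0$ preserves velocity. Part 1 follows.

*Part 2.* At a point $\zeta^\circ\in\mathcal C$, every tracker $y_i^\circ$ has norm at most $\Psi$, so $\mathcal T_0$ fixes $\zeta^\circ$. The difference $\mathcal T_0^k\zeta-\zeta^\circ$ obeys the same recursion, with $D_i$ equal to the clipping ball translated by $-y_i^\circ$. This set contains $0$. Hence (7) and (14) give a constant $C_1\ge1$ such that

$$\operatorname{dist}(\mathcal T_0^k\zeta,\mathcal C)\le C_1\operatorname{dist}(\zeta,\mathcal C)\quad\text{for all }k.\tag{15}$$

For the untranslated balls, $\langle y,p\rangle-\|p\|^2=\Psi\sum_i\|y_i-p_i\|$. So (7) gives $y^k-p^k\to0$ along every orbit. Part 1 then gives $\chi^k\to0$, and (12) gives $\limsup_k\|w^k\|\le1$. Thus every orbit approaches $\mathcal C$.

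Let $V=\{\zeta:\operatorname{dist}(\zeta,\mathcal C)\le t/(2C_1)\}$. Every point of $V$ has a neighborhood that some iterate of $\mathcal T_0$ maps to within $t/(4C_1^2)$ of $\mathcal C$. By compactness and (15), a single iterate $\mathcal T_0^j$ maps all of $V$ to within $t/(4C_1)$ of $\mathcal C$.

Choose $t'\le t/(2C_1)$ so small that $j$ perturbed steps deviate from the exact orbit by at most $t/(4C_1)$. The perturbed sequence then returns to $V$ every $j$ steps. By (15), it stays within $t$ of $\mathcal C$ in between. □

Write $p_i=(1-\nu_i)y_i$ with $\nu_i\in[0,1]$, taking $\nu_i=0$ when agent $i$ does not clip. Put

$$\nu=\frac\delta2\,\overline{\nu_i\|\psi_i\|^2},\qquad h=\varepsilon+\max_i\nu_i.$$

Define two linear vector fields by

$$X(a,w)=(w,\;Bw-Ka),\qquad Y(a,w)=(0,\;-w).$$

Let $\sigma'$ and $\chi'$ denote the driven rows of $\sigma$ and $\chi$.

**Lemma D.2 (Reduction).** *A noiseless step satisfies*

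$$\sigma^+=\sigma+\varepsilon X\sigma+\nu Y\sigma+\mathcal O\big(h\|\chi\|+h^2\|\sigma\|\big),\qquad\chi^+=\Lambda_0\chi+\mathcal O\big(h\|\chi\|+h\|\sigma\|\big).\tag{16}$$

*The same estimates hold with $\sigma',\chi'$ in place of $\sigma,\chi$.*

*Proof.* By (12) and $\bar\psi=e$, we have $\bar pe=w+\mathcal O(\|\chi\|+h\|\sigma\|)$. Substituting this and (12) into (10) and (13) gives the first estimate.

Next, $\zeta^+=\Lambda_0\zeta+\mathcal O(h\|(a,\zeta)\|)$. By Lemma D.1, the projection $\zeta\mapsto\chi$ commutes with $\Lambda_0$. This gives the second estimate.

Both estimates hold for arbitrary fixed $\nu_i\in[0,1]$. With the $\nu_i$ fixed, the step is linear and does not mix the clock with the driven rows. Setting the clock row to zero proves the last claim. □

### D.3 Lyapunov Functions for the Slow System

Here $X$ and $Y$ act on functions as directional derivatives, an asterisk denotes complex conjugation, and all constants are absolute. Let $(a_0,w_0)$ be the clock components of $\sigma$. Define

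$$z_0=w_0+\mathrm ia_0,\qquad z=z_0-\frac{\mathrm ib}2z_0^*,\qquad J=\log|z|-2b\arg z.$$

Any continuous branch of the argument may be used.

**Lemma D.3 (Resonance).** *There are $\eta\in(0,1/4)$, $b\in(0,\eta/100)$ and a function $\mathcal U(z,\sigma')\ge0$ with the following properties. The function $\mathcal U^2$ is a positive definite quadratic form in $\sigma'$, with coefficients smooth in $z\ne0$. On the annulus $\mathcal N=\{z:||z|-1|\le\eta\}$,*

$$X\log|z|\ge\frac b2,\qquad XJ\le-\frac b2,\qquad X\mathcal U^2\le-\frac b5\mathcal U^2.\tag{17}$$

*Where $z\in\mathcal N$ and $|\operatorname{Re}z|\ge1-\eta$,*

$$YJ\le-\frac12,\qquad Y\mathcal U^2\le-\frac15\mathcal U^2.\tag{18}$$

*The eigenvalues of $X$ have real part $b$ on the clock, and at most $3b/4$ on the driven rows.*

*Proof.* From $Xz_0=\mathrm iz_0+b(z_0+z_0^*)$ we get

$$X\log z=\mathrm i+b+\mathcal O(b^2).$$

In the region of (18), $|\operatorname{Im}z|\le2\sqrt\eta$ and $Yz=-\operatorname{Re}z+\mathcal O(b)$. There,

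$$Y\log z=-1+\mathcal O(\sqrt\eta+b).$$

These two formulas prove the claims about $\log|z|$ and $J$ for small $\eta$ and $b$.

Consider one driven pair of rows. It obeys

$$Xa_1=w_1,\quad Xw_1=-8a_1-bw_1+2w_2,\quad Xa_2=w_2,\quad Xw_2=2w_1+\tfrac{b^2}8a_2.$$

Introduce

$$Q=b\big(a_2+\tfrac12w_1\big),\quad P=w_2-2a_1,\quad\Omega_0=4a_1-w_2-\mathrm iw_1,\quad\Omega=\Omega_0+\tfrac{\mathrm ib}{16}Q-\tfrac{\mathrm ib}8\Omega_0^*.$$

Then $w_1=-\operatorname{Im}\Omega_0$ and $w_2=2P+\operatorname{Re}\Omega_0$. For small $b$, the variables $(Q,P,\Omega)$ are linear coordinates. In the next formulas, errors are relative to $|Q|+|P|+|\Omega|$. Direct differentiation gives

$$XQ=2bP+\mathcal O(b^2),\quad XP=\tfrac b8Q+\mathcal O(b^2),\quad X\Omega_0=2\mathrm i\Omega_0-\tfrac b8Q-\tfrac b2(\Omega_0-\Omega_0^*)+\mathcal O(b^2).$$

Hence $X\Omega=(2\mathrm i-\frac b2)\Omega+\mathcal O(b^2)$. Similarly,

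$$YQ=\mathcal O(b),\qquad YP=-2P-\operatorname{Re}\Omega+\mathcal O(b),\qquad Y\Omega=2P+\Omega^*+\mathcal O(b).$$

Now measure $\Omega$ against twice the phase of the clock. Put $S_1+\mathrm iS_2=\Omega z^*/z$ and $Z=(Q,P,S_1,S_2)^\top$. The factor $z^*/z$ has logarithmic $X$-derivative $-2\mathrm i+\mathcal O(b^2)$. In the region of (18), it equals $1+\mathcal O(\sqrt\eta)$ and has $Y$-derivative $\mathcal O(\sqrt\eta+b)$. In the regions of (17) and (18) respectively, we obtain

$$XZ=b\big(A_0+\mathcal O(b)\big)Z,\qquad YZ=\big(A_1+\mathcal O(\sqrt\eta+b)\big)Z,$$

where

$$A_0=\begin{pmatrix}0&2&0&0\\\frac18&0&0&0\\0&0&-\frac12&0\\0&0&0&-\frac12\end{pmatrix},\qquad A_1=\begin{pmatrix}0&0&0&0\\0&-2&-1&0\\0&2&1&0\\0&0&0&-1\end{pmatrix}.$$

The characteristic polynomial of $A_0+A_1$ is $(\lambda+\frac12)^3(\lambda+\frac32)$. So some fixed inner product satisfies

$$\langle Z,(A_0+A_1)Z\rangle_A\le-\tfrac25\|Z\|_A^2.$$

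Set $\tilde Z=\exp\big((A_1+\frac15I)\log|z|\big)Z$. On $\mathcal N$, the exponential is $I+\mathcal O(\eta)$. In the respective regions,

$$X\tilde Z=b\big(A_0+A_1+\tfrac15I+\mathcal O(\eta+b)\big)\tilde Z,\qquad Y\tilde Z=\big(-\tfrac15I+\mathcal O(\sqrt\eta+b)\big)\tilde Z.$$

Let $\mathcal U^2$ be the sum of $\|\tilde Z\|_A^2$ over the $m$ driven pairs. Its bounds in (17) and (18) follow for small $\eta$ and $b$.

Finally, the characteristic polynomial of $X$ on the clock is $\lambda^2-2b\lambda+1$. On a driven pair, it is

$$(\lambda^2+b\lambda+8)(\lambda^2-b^2/8)-4\lambda^2.$$

Its roots are $\pm b/2+o(b)$ and $\pm2\mathrm i-b/2+o(b)$ as $b\to0$. This proves the last claim. □

### D.4 Invariance of the Trap

Fix $\eta$ and $b$ from Lemma D.3. Choose a Euclidean norm $\|\cdot\|_\circ$ in which $\Lambda_0$ strictly contracts $\chi'$, and put

$$\mathcal R=\big(\mathcal U^2+\|\chi'\|_\circ^2\big)^{1/2}.$$

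For $z\in\mathcal N$, this quantity is comparable to $\|\sigma'\|+\|\chi'\|$.

**Lemma D.4 (Trap).** *The following holds for all sufficiently small $\varepsilon$. Suppose that, at time $k_0$,*

$$1-\eta\le|z|\le1-\eta/2,\qquad\|\chi\|+\|\sigma'\|\le\varepsilon^{3/4}.$$

*Suppose that each step $k_0\le k<T$ is a noiseless step followed by an arbitrary change in $(a,\zeta)$ of norm $t_k\le\varepsilon^2$. Then, for $k_0\le k\le T$,*

$$z^k\in\mathcal N,\qquad\mathcal R^k\le\sqrt\varepsilon,\qquad\operatorname{dist}(\zeta^k,\mathcal C)\le1.\tag{19}$$

*If $T=\infty$ and $t_k\to0$, then $\mathcal R^k\to0$.*

*Proof.* In this proof, $o(1)$ refers to $\varepsilon\to0$ and is uniform over times and trajectories. We use $|\operatorname{Re}z-w_0|\le b$, which holds for $|z|\le3/2$.

At time $k_0$ we have $\|w\|<1$. So $\zeta^{k_0}$ is within $\varepsilon^{3/4}$ of $\mathcal C$, and (19) holds. Suppose that (19) holds through time $k$.

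*Clipping is weak and occurs only at the peaks of the clock.* The state $(a,\zeta)$ is bounded by a constant through time $k$. By (11) and Lemma D.1, $\operatorname{dist}(\zeta,\mathcal C)=o(1)$ through time $k+1$. In particular, $\chi=o(1)$ and $\|w\|\le1+o(1)$.

By (12), $\|y_i\|=\|w\|\|\psi_i\|+o(1)$. Hence $h=o(1)$, and agents with $\psi_i=0$ do not clip. It follows that $h\le C(\varepsilon+\nu)$. By (16), each step through time $k$ satisfies

$$\Delta z=\varepsilon Xz+\nu Yz+o(\varepsilon+\nu)=o(1).\tag{20}$$

Thus $|\operatorname{Re}z|\le1+\eta/4$ through time $k+1$. Since $\sigma'=o(1)$ through time $k$, at those times we also have

$$\nu>0\quad\Longrightarrow\quad|\operatorname{Re}z|\ge1-\eta/4.\tag{21}$$

So (18) applies whenever clipping occurs.

*The clock stays in the annulus.* If $|z^k|<1-\eta/4$, then $\nu=0$ by (21), and (17) and (20) give $|z^{k+1}|\ge|z^k|$. Otherwise $|z^{k+1}|\ge1-\eta/4-o(1)$. In both cases $|z^{k+1}|\ge1-\eta$.

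Suppose that $|z^{k+1}|>1+\eta$. Let $j\le k$ be the last time with $|z^j|\le1+\eta/2$. At times $j+1,\dots,k+1$ we have $|\operatorname{Im}z|\ge\eta/4$. By (20), these points lie in a single open half-plane, on which the argument varies by less than $\pi$.

By (17), (18) and (20), $J$ decreases between these times. Therefore

$$|z^{k+1}|\le e^{2\pi b}|z^{j+1}|\le e^{2\pi b}\big(1+\eta/2+o(1)\big)<1+\eta,$$

a contradiction.

*The driven rows contract.* Consider the noiseless part of step $k$. Apply Taylor's formula, using (20) and the driven version of (16). By (17), (18) and Young's inequality,

$$\begin{aligned}
\Delta\mathcal U^2&=\varepsilon X\mathcal U^2+\nu Y\mathcal U^2+o(h)\|\sigma'\|^2+\mathcal O\big(h\|\sigma'\|\|\chi'\|+h^2\|\chi'\|^2\big)\\
&\le-ch\,\mathcal U^2+Ch\|\chi'\|_\circ^2.
\end{aligned}$$

The second estimate in (16) gives

$$\Delta\|\chi'\|_\circ^2\le-c\|\chi'\|_\circ^2+Ch^2\mathcal U^2.$$

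Since $\varepsilon\le h=o(1)$, adding these yields $\Delta\mathcal R^2\le-c\varepsilon\mathcal R^2$. Moreover, $\mathcal R$ is the norm of a smooth vector function, so it is Lipschitz near the states considered. Including the perturbation,

$$\mathcal R^{k+1}\le(1-c\varepsilon)\mathcal R^k+Ct_k.$$

This gives $\mathcal R^{k+1}\le\sqrt\varepsilon$ and closes the induction. It also proves the last claim. □

### D.5 Proof of Theorem 4.3

**The unclipped spectrum.** Without clipping, the iteration is linear. By (16), its matrix in the coordinates $(\sigma,\chi)$ is

$$\begin{pmatrix}I+\varepsilon X+\mathcal O(\varepsilon^2)&\mathcal O(\varepsilon)\\\mathcal O(\varepsilon)&\Lambda_0+\mathcal O(\varepsilon)\end{pmatrix},$$

separately on the clock and on the driven rows. At $\mu=1+\varepsilon\lambda$, the Schur complement of the fast block in the characteristic matrix is $\varepsilon(\lambda I-X+\mathcal O(\varepsilon))$, locally uniformly in $\lambda$.

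The eigenvalues near $1$ are therefore $1+\varepsilon\lambda+o(\varepsilon)$, where $\lambda$ ranges over the eigenvalues of $X$. By Lemma D.1, the others stay strictly inside the unit disk. For small $\varepsilon$, Lemma D.3 gives a clock eigenvalue $\mu$ and numbers

$$1<\mu'<\mu''<|\mu|,$$

such that $\mu'$ exceeds the spectral radius on the driven rows.

**The clock grows first.** Write a left eigenvector for $\mu$ as $\ell(x,q)=\ell_x(x)+\ell_q(q)$. If $\ell_x=0$, then (8) makes $\mu$ an eigenvalue of $W$, which is impossible. So $\ell_x\ne0$. Since $q^0=0$, this already proves Remark 4.5.

Let $\Xi^k$ be the unclipped linear trajectory from $0$ with noise $\omega_k\xi^k$. Then

$$\mu^{-k}\ell(\Xi^k)=\sum_{j<k}\mu^{-j-1}\omega_j\,\ell_x(\xi^j).$$

This Gaussian series converges almost surely. Its limit is almost surely nonzero, because some $\omega_j>0$. On the other hand, $\xi^k$ and the driven rows of $\Xi^k$ are almost surely bounded by a random multiple of $(\mu')^k$.

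Put $k_1=\lceil\log(1/\vartheta)/\log\mu''\rceil$. For fixed $\varepsilon$, the following hold almost surely as $\vartheta\to0$:

- $\|\vartheta\Xi^{k_1}\|\to\infty$.
- The driven rows of $\vartheta\Xi^k$ and the vectors $\vartheta\xi^k$ tend to zero, uniformly over $k\le k_1$.

**Entry into the trap.** Consider the trajectory $\vartheta\Xi^k$. With probability tending to one, its driven rows and its noise increments have norm at most $\varepsilon^2$ through time $k_1$, measured in the coordinates $(a,\zeta)$.

While $|z|<1-\eta$, the slow part is then bounded. Estimate (16) with $h=\varepsilon$ gives $\chi=\mathcal O(\varepsilon)$ and $\Delta z=\mathcal O(\varepsilon)$. The whole state is thus bounded during this phase. By the first item above, with probability tending to one there is a first time $k_0\le k_1$ with $|z|\ge1-\eta$.

Through time $k_0$ we have $\|w\|\le1-\eta/2$, so (12) gives $\|y_i\|<\Psi$. Algorithm 1 therefore coincides with $\vartheta\Xi^k$ through time $k_0$. At that time, the initial conditions of Lemma D.4 hold.

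**Conclusion.** Fix $\varepsilon$ small enough for all of the above, and now let constants depend on it and on $\alpha$. The noise at step $k$ changes $(a,\zeta)$ by $t_k\le C\vartheta\omega_k\|\xi^k\|$. A Gaussian tail bound gives

$$\mathbb P(t_k>\varepsilon^2)\le Ce^{-c\,c_0^2/\theta_k^2}.$$

By a union bound and Lemma D.4, the rescaled state stays bounded by a constant through time $T$, with the probability stated in (4). In the original units, $\max_i\|x_i^k\|\le Cc_0$. For small $c_0$ this ball lies inside the unit ball, where the objectives are the quadratics we analyzed. This proves part 1.

If $\sum_k\omega_k<\infty$, the sum in (4) is at most $C(\theta/c_0)^2\sum_k\omega_k$, which tends to zero. Also $t_k\to0$ almost surely. On the trapping event, Lemma D.4 shows that all driven rows of all agents tend to zero. These rows contain the negative eigenspace, and $F$ is positive definite on the clock row. This proves part 2.

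Finally, consider the unclipped algorithm, with any fixed choice of units. If all agents stay in the unit ball through time $k_1$, it follows the linear trajectory, and (8) bounds $q^{k_1}$ by a constant. Since $\|\vartheta\Xi^{k_1}\|\to\infty$ almost surely, this event has probability tending to zero. As $k_1=\mathcal O(\log(1/\theta))$, part 3 follows. □
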